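# What the LIBLINEAR Stopping Condition Certifies

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIBLINEAR trains support vector machines (SVM) by dual coordinate descent, and it stops once all subgradient entries recorded during one randomly ordered sweep are below a tolerance $\epsilon$. These entries belong to different iterates, and Hough and Vavasis showed that the returned classifier can be poor. We ask what the test does certify. We prove that, on every dataset, a uniformly random iterate of the final sweep satisfies the optimality conditions to within $8\epsilon$ at all but $\sqrt{2K}$ training points in expectation, where $K$ is the limit on the number of sweeps. The bound does not depend on the number of points $n$, the dimension, the scaling of the data, or the regularization. With tolerance $0.1$ and $300$ sweeps, the expected number of points misclassified at termination while their dual coordinate is below its upper bound is at most $24$. The last iterate, which is the one LIBLINEAR returns, behaves differently. The largest tolerance that protects it from such errors has order $1/(\Lambda\sqrt n)$, up to a factor logarithmic in $K$, where $\Lambda$ is the ratio of the largest to the smallest norm of an augmented data point. At any fixed tolerance it can misclassify a constant fraction of a separable dataset.

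## 1 Introduction

A training algorithm needs a rule for when to stop, and a cheap rule uses only numbers that the algorithm has already computed. The dual coordinate descent method of Hsieh et al. (2008), implemented in LIBLINEAR (Fan et al., 2008), has a rule of this kind. Each outer iteration, or *sweep*, visits the $n$ training points in a fresh random order. At each visit the method records how far that point is from satisfying its optimality condition, and then updates the classifier. Training ends after a sweep in which all recorded values are small.

Every recorded value is out of date when the sweep ends. Hough and Vavasis (2025) showed that this matters. They gave a four-point dataset on which LIBLINEAR can stop after two sweeps and place all points in one class, and they proposed a different test that evaluates a full subgradient of a perturbed problem. Their example raises a question: does passing LIBLINEAR's test guarantee anything about classification?

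We show that it gives a strong guarantee for a *typical* iterate of the final sweep. The defect lies in returning the *last* iterate. It is repaired by saving the classifier at a random position in each sweep, which needs no additional access to the data.

The intuition is that a point which violates its optimality condition for much of the sweep will probably be caught. There are two difficulties. First, a point is never examined again after its visit, and that visit influences all later iterates. Second, an update at a point of small norm can change the margin of a point of large norm by an arbitrary amount, so the recorded values are not stable under small changes of the order. We handle both with a packing argument that compares two orders at the point of smallest norm on which they disagree.

**Related work.** The closest work is that of Hough and Vavasis (2025), whose formulation we use. Hush et al. (2006) and List et al. (2007) relate dual stopping criteria, evaluated at a single iterate, to primal accuracy. Deterministic analyses of a sweep (Wang and Lin, 2014; Gladin and Ibodova, 2026) bound the error at its end in terms of the steps taken, with constants that depend on the Hessian. Li and Sun (2026) prove that randomly permuted coordinate descent matches the complexity of independent sampling on smooth, strongly convex, unconstrained problems. Their result concerns expected progress and does not address stopping tests. Yu and Li (2023) justify a test built from stale gradients for reshuffled stochastic gradient descent, using stepsizes small enough to keep the iterates of an epoch close together. Exact coordinate minimization has no such property. We know of no earlier guarantee for LIBLINEAR's test that is uniform over datasets.

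Several of our tools are borrowed. Shalev-Shwartz and Zhang (2013) return a random iterate of dual coordinate ascent. Deriving stability from nonexpansive updates follows Hardt et al. (2016), and Nagaraj et al. (2019), Sherman et al. (2021) and Evron et al. (2025) use stability to analyze sampling without replacement. Those arguments control an average loss, which leaves room for a number of badly violated conditions proportional to $n$. Exchanging coordinates with an independent copy goes back to Vapnik and Chervonenkis (1971), and our count resembles the sphere-packing bound for codes.

**Outline.** Section 2 describes the algorithm and proves a stability property of sweeps. Section 3 contains the main result, Theorem 4, and its consequences for classification. Section 4 gives upper and lower bounds for the last iterate and explains why the shuffle is needed. The two longer constructions are in the appendix.

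**Contributions.** We prove a guarantee for LIBLINEAR's stopping condition that makes no assumption on the data and allows a number of exceptional points independent of $n$. We deduce a bound on the training error of a random iterate. For the last iterate we determine the safe tolerance up to a logarithmic factor, and we show that premature termination can affect a constant fraction of an arbitrarily large dataset.

## 2 Coordinate descent for support vector machines

### 2.1 The dual H-SVM formulation

Given points $x_i\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$, put $h_i:=y_i(x_i,1)$ for $i\in[n]$. A classifier $w\in\mathbb R^{d+1}$ gives point $i$ the signed margin $h_i^Tw$, and it classifies the point correctly when this margin is positive. The dual of the homogeneous SVM (H-SVM) is

$$
\min_{r\in[0,\gamma]^n}F(r):=\frac12\Big\|\sum_i r_ih_i\Big\|^2+\frac\mu2\|r\|^2-\sum_i r_i. \tag{1}
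$$

LIBLINEAR's solver type 3 has $\mu=0$, and the perturbed problem of Hough and Vavasis has $\mu>0$. Our upper bounds hold for all $\mu\ge0$, all $\gamma>0$, and arbitrary nonzero vectors $h_i$. We write

$$
Q_{ii}:=\|h_i\|^2+\mu,\qquad R:=\max_i\|h_i\|,\qquad \Lambda:=\frac{R}{\min_i\|h_i\|}.
$$

### 2.2 The stopping condition

Consider a sweep that starts from a feasible $r$, with $w_0:=\sum_i r_ih_i$. Coordinate $i$ still equals $r_i$ when it is visited. If the classifier at that moment is $w$, then the partial derivative of $F$ and the exact coordinate step are

$$
G_i(w):=h_i^Tw+\mu r_i-1,\qquad
\delta_i(w):=\operatorname{proj}_{[0,\gamma]}\Big(r_i-\frac{G_i(w)}{Q_{ii}}\Big)-r_i.
$$

Define the *violation* of point $i$ by

$$
v_i(w):=\begin{cases}\max\{-G_i(w),0\},&r_i=0,\\ |G_i(w)|,&0<r_i<\gamma,\\ \max\{G_i(w),0\},&r_i=\gamma.\end{cases}
$$

These functions are determined at the start of the sweep and do not depend on its order. The vector $r$ is optimal exactly when $v_i(w_0)=0$ for all $i$. Violations control margins, since

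$$
r_i<\gamma\quad\Longrightarrow\quad h_i^Tw\ge1-\mu\gamma-v_i(w). \tag{2}
$$

A sweep in the order $\pi$ produces the iterates

$$
w_t:=w_{t-1}+\delta_{\pi(t)}(w_{t-1})\,h_{\pi(t)},\qquad t=1,\dots,n.
$$

At step $t$, LIBLINEAR records a subgradient entry whose absolute value is $v_{\pi(t)}(w_{t-1})$. We call the sweep *quiet* if all these values are at most $\epsilon$. LIBLINEAR stops when the largest recorded entry, the smallest recorded entry, and their difference are all at most $\epsilon$ in absolute value. In particular, it stops only after a quiet sweep. We assume exact arithmetic and independent, uniformly random orders.

### 2.3 Stability of a sweep

To compare different orders, we use truncated updates. Let $\hat\delta_i(w)$ be the projection of $\delta_i(w)$ onto $[-\epsilon/\|h_i\|^2,\epsilon/\|h_i\|^2]$, and set $T_i(w):=w+\hat\delta_i(w)h_i$.

**Lemma 1.** *For all $i$, $w$ and $w'$:*

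(a) $|v_i(w)-v_i(w')|\le\|h_i\|\,\|w-w'\|$.

(b) *$|\delta_i(w)|\le v_i(w)/Q_{ii}$. In particular, $\hat\delta_i(w)=\delta_i(w)$ when $v_i(w)\le\epsilon$.*

(c) *$\|T_i(w)-w\|\le\epsilon/\|h_i\|$ and $\|T_i(w)-T_i(w')\|\le\|w-w'\|$.*

**Proof.** Part (a) holds because $v_i$ is a 1-Lipschitz function of $h_i^Tw$. For (b), we always have $|\delta_i|\le|G_i|/Q_{ii}$, and $\delta_i=0$ whenever $v_i\ne|G_i|$.

The first inequality in (c) follows from the truncation. For the second, $\hat\delta_i$ is a nonincreasing function of $h_i^Tw$ with Lipschitz constant at most $1/\|h_i\|^2$. Hence there is a $c\in[0,1]$ with

$$
T_i(w)-T_i(w')=\Big(I-c\,\frac{h_ih_i^T}{\|h_i\|^2}\Big)(w-w'),
$$

and this matrix has norm at most one. ∎

We encode an order by a vector $U\in[0,1]^n$ of distinct *visiting times*. For $x\in[0,1]$, let $W_U(x)$ be the result of applying to $w_0$ the maps $T_j$ with $U_j<x$, in increasing order of $U_j$. Call $U$ quiet if the sweep in that order is quiet. In that case Lemma 1(b) shows by induction that no truncation occurs, so

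$$
W_U(x)=w_{|\{j:\,U_j<x\}|}\quad\text{for all }x,\qquad v_i(W_U(U_i))\le\epsilon\quad\text{for all }i. \tag{3}
$$

**Lemma 2.** *If $U$ and $U'$ agree outside $J\subseteq[n]$, then for every $x$,*

$$
\|W_U(x)-W_{U'}(x)\|\le\sum_{j\in J}\big(\mathbf 1[U_j<x]+\mathbf 1[U'_j<x]\big)\frac{\epsilon}{\|h_j\|}.
$$

**Proof.** Deleting $T_j$ from a composition changes the input of the subsequent maps by at most $\epsilon/\|h_j\|$. Those maps are nonexpansive, so the final result changes by at most the same amount. Delete the maps indexed by $J$, one at a time, from both compositions. The two remaining compositions are identical. ∎

## 3 Data-independent classification and termination guarantees

In this section we bound the number of points with a large violation, first for one sweep and then for a complete run. For $\lambda>0$, define

$$
N_\lambda(w):=|\{i:v_i(w)>\lambda\}|,\qquad
\bar N_\lambda:=\frac1{n+1}\sum_{t=0}^nN_\lambda(w_t).
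$$

### 3.1 A single sweep

**Theorem 3.** *Fix a feasible $r$ and an integer $m\ge1$. Let $\mathcal Q$ be the event that a sweep from $r$ in uniformly random order is quiet. Then*

$$
\mathbb E\big[\mathbf 1_{\mathcal Q}\,\bar N_{4m\epsilon}^{\,m}\big]\le m^m.
$$

*For $m=2$ we have the stronger bound $\mathbb E\big[\mathbf 1_{\mathcal Q}\,\bar N_{8\epsilon}(\bar N_{8\epsilon}+1)\big]\le2$.*

**Proof.** Let $U$ and $X$ be independent and uniform on $[0,1]^n$, and discard the null event that two of their $2n$ coordinates coincide. The vector $U$ determines the order of the sweep. We regard $X_i$ as a second, imaginary inspection time for point $i$. Put

$$
V:=\{i:v_i(W_U(X_i))>4m\epsilon\},\qquad Z:=|V|.
$$

For $S\subseteq[n]$, let $A_S$ be the set of pairs $(U,X)$ for which $U$ is quiet and $S\subseteq V$. Let $\Phi_S$ be the map that exchanges $U_i$ with $X_i$ for every $i\in S$. This map preserves measure.

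We claim that the sets $\Phi_S(A_S)$ with $|S|\le m$ are pairwise disjoint. Suppose instead that

$$
\Phi_S(U,X)=\Phi_{S'}(U',X'),\qquad (U,X)\in A_S,\qquad (U',X')\in A_{S'},
$$

for distinct sets $S,S'$ of size at most $m$. Then $(U',X')=\Phi_J(U,X)$, where $J:=S\triangle S'$ and $1\le|J|\le2m$. Choose $i\in J$ for which $\|h_i\|$ is smallest. By symmetry we may assume that $i\in S$. Let $x:=X_i=U'_i$.

Since $U'$ is quiet, (3) gives $v_i(W_{U'}(x))\le\epsilon$. Now apply Lemma 2. Because $\mathbf 1[U'_i<x]=0$, at most $4m-1$ of the indicators are nonzero. By the choice of $i$, each contributes at most $\epsilon/\|h_i\|$. Lemma 1(a) therefore gives

$$
v_i(W_U(X_i))\le\epsilon+\|h_i\|\,(4m-1)\frac{\epsilon}{\|h_i\|}=4m\epsilon.
$$

This contradicts $i\in S\subseteq V$ and proves the claim. Consequently,

$$
\mathbb E\Big[\mathbf 1_{\mathcal Q}\sum_{j=0}^m\binom Zj\Big]
=\sum_{|S|\le m}\Pr(A_S)=\sum_{|S|\le m}\Pr\big(\Phi_S(A_S)\big)\le1. \tag{4}
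$$

For each $i$, all orderings of $U_1,\dots,U_n,X_i$ are equally likely. Thus $|\{j:U_j<X_i\}|$ is uniform on $\{0,\dots,n\}$ and independent of the order $\pi$. By (3),

$$
\mathbb E[Z\mid\pi]=\bar N_{4m\epsilon}\qquad\text{on }\mathcal Q.
$$

The sum of binomial coefficients in (4) is at least $(Z/m)^m$. Indeed, its first term suffices when $Z<m$, and its last term suffices when $Z\ge m$. For $m=2$ the sum equals $1+Z(Z+1)/2$. Both assertions now follow from Jensen's inequality, applied conditionally on $\pi$. ∎

### 3.2 Correctness of a random iterate at termination

Theorem 3 suggests changing the output of the algorithm and nothing else.

> **Algorithm 1: Dual coordinate descent with a random output**
>
> Start from a feasible $r$, by default $r=0$. Repeat at most $K$ times:
>
> 1. Draw a uniformly random order $\pi$ and an independent uniform $\tau\in\{0,\dots,n\}$.
> 2. Perform the sweep in the order $\pi$, and save $\hat w:=w_\tau$.
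> 3. If LIBLINEAR's stopping condition holds, return $\hat w$.

The additional cost is one copy of the classifier per sweep. Let $\mathcal T$ be the event that the stopping condition is met within $K$ sweeps. On $\mathcal T$, the symbols $r$, $v_i$, $w_t$, $N_\lambda$ and $\bar N_\lambda$ refer to the final sweep. A run that exhausts its limit makes no claim of convergence, and it contributes zero to the expectations below.

**Theorem 4.** *For every dataset, every $\epsilon>0$ and every integer $m\ge1$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal T}N_{4m\epsilon}(\hat w)\big]\le mK^{1/m},
\qquad
\Pr\big(\mathcal T\text{ and }\bar N_{4m\epsilon}>3m\big)\le K3^{-m}.
$$

*Moreover,*

$$
\mathbb E\big[\mathbf 1_{\mathcal T}N_{8\epsilon}(\hat w)\big]\le\frac{\sqrt{8K+1}-1}{2}\le\sqrt{2K}.
$$

**Proof.** Conditionally on the earlier sweeps, each sweep that is performed has a fixed starting point and a uniformly random order. We apply Theorem 3 to each of them and sum. Since the final sweep is quiet on $\mathcal T$, we obtain

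$$
\mathbb E\big[\mathbf 1_{\mathcal T}\bar N_{4m\epsilon}^{\,m}\big]\le Km^m,
\qquad
\mathbb E\big[\mathbf 1_{\mathcal T}\bar N_{8\epsilon}(\bar N_{8\epsilon}+1)\big]\le2K.
$$

The indices $\tau$ do not influence the run, so $\mathbb E[\mathbf 1_{\mathcal T}N_\lambda(\hat w)]=\mathbb E[\mathbf 1_{\mathcal T}\bar N_\lambda]$. Jensen's and Markov's inequalities give the first two assertions. Jensen's inequality also shows that $a:=\mathbb E[\mathbf 1_{\mathcal T}\bar N_{8\epsilon}]$ satisfies $a(a+1)\le2K$, which gives the third. ∎

The violations are defined from the dual vector at the start of the sweep, but they also control the usual optimality residual of the dual iterate $r^t$ that corresponds to $w_t$. In a quiet sweep,

$$
Q_{ii}\Big|r_i^t-\operatorname{proj}_{[0,\gamma]}\Big(r_i^t-\frac{\partial_iF(r^t)}{Q_{ii}}\Big)\Big|\le v_i(w_t)+\epsilon.
$$

To see this, hold $w_t$ fixed. The expression inside the absolute value is then a 1-Lipschitz function of $r_i^t$ that equals $-\delta_i(w_t)$ at $r_i^t=r_i$. Lemma 1(b) bounds this value by $v_i(w_t)/Q_{ii}$ and gives $|r_i^t-r_i|\le\epsilon/Q_{ii}$.

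We next translate Theorem 4 into a statement about classification. Points with $r_i=\gamma$ are those that the soft-margin model is prepared to misclassify. We call a misclassified point with $r_i<\gamma$ an *unexplained error*. When $\mu\gamma<1$, an optimal solution has no unexplained errors, by (2).

**Corollary 5.** *Let $\mu=0$, $\epsilon=0.1$ and $K=300$, and start from $r=0$. On every dataset, the number $E$ of unexplained errors of $\hat w$ satisfies $\mathbb E[\mathbf 1_{\mathcal T}E]\le24$. On $\mathcal T$, the total number of training errors of $\hat w$ is at most*

$$
E+\min_{u}\Big\{2\sum_i\max\{1-h_i^Tu,0\}+\frac{2\|u\|^2}{\gamma}\Big\}.
$$

**Proof.** By (2), an unexplained error has violation at least $1>8\epsilon$. The first claim follows from Theorem 4, since $(\sqrt{2401}-1)/2=24$.

For the second claim we bound the number of coordinates equal to $\gamma$ by a standard calculation. Let $\sigma:=\sum_ir_i$ and $L(u):=\sum_i\max\{1-h_i^Tu,0\}$. Coordinate descent never increases $F$, so $F(r)\le F(0)=0$ and $\|w_0\|^2\le2\sigma$. For every $u$,

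$$
\sigma=w_0^Tu+\sum_ir_i(1-h_i^Tu)\le\sqrt{2\sigma}\,\|u\|+\gamma L(u)\le\frac\sigma2+\|u\|^2+\gamma L(u).
$$

Hence at most $\sigma/\gamma\le2L(u)+2\|u\|^2/\gamma$ coordinates equal $\gamma$. ∎

These values of $\epsilon$ and $K$ are the LIBLINEAR defaults reported by Hough and Vavasis. If some $u$ gives every point margin at least one and $\gamma>2\|u\|^2$, then all training errors are unexplained, and the bound of $24$ applies to their total. Unlike the certificate of Hough and Vavasis, this guarantee is probabilistic and does not identify the exceptional points.

**The number of exceptions.** Theorem 4 allows $O(m)$ exceptional points at a failure probability exponentially small in $m$. This order is necessary, however large the threshold is.

Take $\mu=0$, $\gamma=2$, $\epsilon<1$ and $\lambda>0$, and let $e_1,e_2$ be orthonormal. Consider a sweep that starts from the following points and dual weights:

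- the vector $e_1$, with weight $1+\epsilon$;
- $n-k-1$ copies of $e_2$, with total weight one;
- $k$ copies of $(\lambda/\epsilon)(e_1-e_2)+(1-\lambda)e_2$, with weight zero.

The last $k$ points have margin $1$ before $e_1$ is visited and margin $1-\lambda$ immediately afterwards. Suppose that they all precede $e_1$ and that $e_1$ lies in the first half of the order. Then the stopping condition holds, and $\bar N_{\lambda'}\ge k/2$ for every $\lambda'<\lambda$. The probability of this event tends to $2^{-k-1}/(k+1)$ as $n\to\infty$.

## 4 The last iterate

We now turn to the classifier $w_n$ that LIBLINEAR returns. Let $v_{(1)}\ge\dots\ge v_{(n)}$ be the violations $v_i(w_n)$ in decreasing order, and put $\alpha:=\epsilon/\min_i\|h_i\|$.

### 4.1 An error bound

Each step of a quiet sweep has length at most $\alpha$, so $j$ steps move the classifier by at most $j\alpha$. For a random order this improves to the order of $\sqrt j\,\alpha$.

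**Lemma 6.** *Fix a feasible $r$ and an integer $m\ge1$. With probability at least $1-e^{-m}$, either the sweep from $r$ is not quiet or*

$$
\|w_n-w_{n-j}\|\le5\alpha\sqrt{mj},\qquad j=0,\dots,n.
$$

**Proof.** Let $n_s$ be the number of points that are unvisited after $s$ steps and satisfy $v_i(w_s)>\epsilon$. Given the first $s$ steps, the next recorded violation is at most $\epsilon$ with probability $1-n_s/(n-s)$. Since $(1-x)e^x\le1$, the sequence

$$
\mathbf 1[\text{the first }t\text{ recorded violations are at most }\epsilon]\;\exp\Big(\sum_{s<t}\frac{n_s}{n-s}\Big)
$$

is a supermartingale with initial value one. By Markov's inequality, it suffices to prove the bound for quiet sweeps that satisfy

$$
\sum_{s=0}^{n-1}\frac{n_s}{n-s}\le m. \tag{5}
$$

Fix $s<n$ and let $D_s:=\max_{t\ge s}\|w_t-w_s\|$. For $t\ge s$, let $I$ be the set of points visited in steps $s+1,\dots,t$, and let $\Delta_i$ be the step taken at $i\in I$. Expanding the quadratic $F$ gives

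$$
0\ge F(r^t)-F(r^s)\ge\sum_{i\in I}\Delta_iG_i(w_s)+\frac12\|w_t-w_s\|^2.
$$

Because $r_i+\Delta_i\in[0,\gamma]$, we have $-\Delta_iG_i(w_s)\le|\Delta_i|\,v_i(w_s)$. Lemma 1(b) gives $|\Delta_i|\le\epsilon/\|h_i\|^2$.

All but at most $n_s$ points of $I$ have $v_i(w_s)\le\epsilon$. Each of the others has violation at most $\epsilon$ at its later visit, so $v_i(w_s)\le\epsilon+\|h_i\|D_s$. Maximizing over $t$, we obtain $D_s^2\le2(n-s)\alpha^2+2n_s\alpha D_s$, and therefore

$$
D_s\le\alpha\big(\sqrt{2(n-s)}+2n_s\big). \tag{6}
$$

If $j\le m$, then $\|w_n-w_{n-j}\|\le j\alpha\le\alpha\sqrt{mj}$. Otherwise let $p:=\lceil\sqrt{mj}\rceil\le j$. By (5), some $s\in\{n-j,\dots,n-j+p-1\}$ has $n_s\le m(n-s)/p\le\sqrt{mj}$. For this $s$, (6) yields

$$
\|w_n-w_{n-j}\|\le(p-1)\alpha+D_s\le(3+\sqrt2)\,\alpha\sqrt{mj}.\qquad∎
$$

**Theorem 7.** *Let $m\ge1$ be an integer. With probability at least $1-2Ke^{-m}$, either the stopping condition is not met within $K$ sweeps or, for all $k\in[n]$,*

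$$
v_{(k)}\le\min\Big\{17m\Lambda\epsilon\sqrt{\frac nk},\ \ 4m\epsilon+\frac{6m\gamma R^2n}{k}\Big\}.
$$

**Proof.** Apply Theorem 4, and apply Lemma 6 to each sweep. Outside an event of probability $2Ke^{-m}$, a run that stops has a final sweep satisfying both $\bar N_{4m\epsilon}\le3m$ and the bound of Lemma 6.

Let $j_0:=\lfloor3m(n+1)/k\rfloor\le6mn/k$. Suppose first that $j_0\le n$. Since $(j_0+1)k>3m(n+1)$, some $j\in\{0,\dots,j_0\}$ has $N_{4m\epsilon}(w_{n-j})<k$. If instead $j_0>n$, we use the fact that every point has violation at most $\epsilon$ at its own visit. In both cases, all but at most $k-1$ points $i$ satisfy $v_i(w_{n-j})\le4m\epsilon$ for some $j\le\min\{n,6mn/k\}$.

For such a point, $v_i(w_n)\le4m\epsilon+R\|w_n-w_{n-j}\|$. Lemma 6 bounds the last term by $5\sqrt6\,m\Lambda\epsilon\sqrt{n/k}$. This gives the first estimate, because $4+5\sqrt6<17$. The second estimate holds because every step has length at most $\gamma R$. ∎

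Take $\mu=0$ and $m$ of order $\log K$. The first estimate shows that, with high probability, the last iterate has no unexplained errors if

$$
\epsilon<\frac1{17m\Lambda\sqrt n}. \tag{7}
$$

The second estimate is useful for the choice $\gamma=64/n$ made by Hough and Vavasis. If $4m\epsilon\le1/2$, it allows at most $768mR^2$ unexplained errors, whatever the value of $n$. In their four-point example $\Lambda=\sqrt{3d}/2$ and $R^2=3d/2$, so both estimates weaken as the dimension grows, which is when that example stops prematurely.

### 4.2 Premature termination on large datasets

The next result shows that the dependence on $\Lambda$ and $n$ in (7) is necessary.

**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon<1$, let $n$ and $k$ be integers with $1\le k\le cn$, and set $\mu=0$ and $\gamma=64/n$. There is an H-SVM dataset of $n$ points with*

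$$
\Lambda\le4+\frac{Ck}{\epsilon\sqrt n}
$$

*on which the optimal classifier makes no errors. With probability at least $1/2$, coordinate descent from $r=0$ meets LIBLINEAR's stopping condition in its second sweep, and the last iterate gives margin $-1$ to $k$ points whose dual coordinates are zero.*

*Appendix A contains the construction and its analysis.*

Take $k=1$ and $n$ large. Among datasets with norm ratio at most $\Lambda\ge8$, every tolerance in $[2C/(\Lambda\sqrt n),1)$ can then produce an unexplained error. This matches (7) up to a constant and the factor $m$.

Taking $k=\lfloor cn\rfloor$ makes the last iterate misclassify a constant fraction of the data. On the same dataset, with the default parameters, Corollary 5 bounds the expected number of unexplained errors of Algorithm 1 by $24$.

### 4.3 A limitation of fixed orders

For an arbitrary order, a quiet sweep guarantees $v_i(w_t)\le(1+n\Lambda)\epsilon$ by Lemma 1. The factor $n$ cannot be removed by normalizing the data or by choosing a different iterate. Thus the shuffle is essential to both Theorem 4 and Theorem 7.

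**Proposition 9.** *Let $n\ge40$, $0<\epsilon\le1/n$, $\mu=0$ and $\gamma=64/n$. There are a dataset with $\Lambda=1$, a feasible $r$, and a quiet sweep from $r$ in which every iterate has at least $3n/32$ violations larger than $n\epsilon/(8\pi)$.*

*Appendix B contains the example.*

## 5 Conclusion

LIBLINEAR's stopping condition certifies approximate optimality for a typical iterate of the final sweep, with a number of exceptional points that does not depend on the dataset. Returning a random iterate turns this into a guarantee on the classifier. The last iterate is protected from unexplained errors, in the worst case, only at tolerances of order $1/(\Lambda\sqrt n)$. Our results concern runs that meet the stopping condition. They do not address the overly conservative behavior that Hough and Vavasis also observed, and we have not tested Algorithm 1 numerically.

Two questions remain. Above the safe tolerance, Theorem 8 produces order $\min\{n,\Lambda\epsilon\sqrt n\}$ unexplained errors at the last iterate, whereas the first estimate of Theorem 7 allows order $m^2\Lambda^2\epsilon^2n$. We have not determined the correct order in this range. We also do not know whether the exponential tail in Theorem 4 holds with $4m\epsilon$ replaced by a fixed multiple of $\epsilon$.

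## Appendix A. Proof of Theorem 8

We first work with general vectors $h_i$ and with $\gamma=1+\eta$, where $\eta:=\epsilon/2$. At the end we rescale to H-SVM form.

**The data.** Let $B:=2\lfloor n/768\rfloor$. Choose $c$ so small that $1\le k\le cn$ implies $B\ge368k$ and $B\ge n/768$. Put

$$
q:=\Big\lfloor\frac B{24k}\Big\rfloor\ge\frac B{48k},\qquad
\beta:=\frac1{\eta q},\qquad
A:=2+2\eta-\frac{\eta q}B\in[2+\eta,3].
$$

Take unit vectors $z$ and $a_j,a'_j,b_j$ for $j\in[B]$, such that $a_j^Ta'_j=-\eta$ and all other pairs are orthogonal. Define

$$
f:=\beta\sum_{j=1}^B\Big(Ab_j-\frac{a_j+a'_j}{1-\eta}\Big)+4z.
$$

The dataset contains each $a_j$ and $a'_j$ once, $k$ copies of $f$, and at least two copies of each $b_j$, with enough further copies of $b_1$ to reach $n$ points. Since $\|a_j+a'_j\|^2/(1-\eta)^2=2/(1-\eta)\le4$, we have

$$
\Lambda=\|f\|\le4+\beta\sqrt{13B}\le4+\frac{96\sqrt{13}\,k}{\epsilon\sqrt B},
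$$

which has the required form.

We analyze an auxiliary run in which updates at copies of $f$ are suppressed. If every copy of $f$ has margin at least one at its visits, then these copies record zero and the auxiliary run coincides with the true run.

In the auxiliary run the blocks $j$ evolve independently. Since $f^Ta_j=f^Ta'_j=-\beta$ and $f^Tb_j=A\beta$, we have $f^Tw=\beta\sum_jY_j$, where

$$
Y_j:=A\cdot(\text{total dual weight on copies of }b_j)-(\text{total dual weight on }a_j\text{ and }a'_j).
$$

**The first sweep.** The first visited copy of $b_j$ receives weight one, and the other copies stay at zero. Of $a_j$ and $a'_j$, the earlier receives weight one and the later receives $1+\eta=\gamma$. The first entry recorded in the true run is $-1$, so the method does not stop after this sweep.

Generate the order from independent uniform visiting times, and condition on a given copy of $f$ having time $x$. Write $y:=x(1-x)$. Let $V_j$ count the members of $\{a_j,a'_j\}$ visited before time $x$. Let $I_j$ indicate that at least one of two designated copies of $b_j$ is visited before time $x$. At that time,

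$$
Y_j\ge(1+\eta/2)Z_j,\qquad\text{where } Z_j:=2I_j-V_j\in[-2,2].
$$

The variables $Z_j$ are independent, with

$$
\mathbb EZ_j=2y,\qquad \operatorname{Var}Z_j=4x(2-x)(1-x)^2+2y\le10y.
$$

Bernstein's inequality gives

$$
\Pr\Big(\sum_jZ_j<By\Big)\le\exp\Big(-\frac{(By)^2}{2(10By+4By/3)}\Big)\le e^{-By/23}.
$$

If $\sum_jZ_j\ge By\ge q$, then the margin of $f$ is at least $\beta q=1/\eta>1$. Since $y\ge\frac12\min\{x,1-x\}$, the probability that the given copy has margin below one at its visit is at most

$$
\Pr\Big(y<\frac qB\Big)+\int_0^1e^{-Bx(1-x)/23}\,dx\le\frac{4q+92}B.
$$

**The second sweep.** Every copy of $b_j$ has margin one and records zero. In each pair $\{a_j,a'_j\}$, the member of weight one records $-\eta(1+\eta)$ and moves to the upper bound $\gamma$. The other member is already at $\gamma$. Its partial derivative is $0$ or $-\eta^2$, so it records zero and does not move.

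Let $P$ be the number of pairs whose member of weight one has not yet been visited. Then

$$
f^Tw=\beta\big(BA-B(2+2\eta)+\eta P\big)=\frac Pq-1.
$$

At the visit of a given copy of $f$, the number $P$ is uniform on $\{0,\dots,B\}$. Its margin is therefore below one with probability at most $2q/B$.

By a union bound over the $k$ copies and the two sweeps, all these margins are at least one except with probability

$$
\frac{k(6q+92)}B\le\frac14+\frac14.
$$

When they are, every entry recorded in the second sweep lies in $\{0,-\eta(1+\eta)\}$. Since $\eta(1+\eta)<\epsilon$, the stopping condition holds. At the end of the sweep $P=0$, so the last iterate $\bar w$ satisfies $f^T\bar w=-1$.

**The optimal classifier.** The optimal classifier $w^*$ minimizes $\frac12\|w\|^2+\gamma\sum_i\max\{1-h_i^Tw,0\}$. Write this objective as $\Psi(w)+\gamma k\max\{1-f^Tw,0\}$, where $\Psi$ omits the copies of $f$.

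At $\bar w$, each $b_j$ has margin one, while $a_j$ and $a'_j$ have weight $\gamma$ and margin $1-\eta^2$. The optimality conditions for the problem without $f$ therefore hold, and $\bar w$ minimizes the 1-strongly convex function $\Psi$. The vector $\bar w+z/2$ gives $f$ margin one and has objective value $\Psi(\bar w)+1/8$. Hence

$$
\frac12\|w^*-\bar w\|^2+\gamma k\max\{1-f^Tw^*,0\}\le\frac18.
$$

It follows that $f^Tw^*\ge7/8$ and that every other margin is at least $1-\eta^2-1/2>0$.

**Conversion to H-SVM form.** Let $s^2:=(1+\eta)n/64$. Replace each $h_i$ by $sh_i$, and replace $\gamma$ by $\gamma/s^2=64/n$. This divides the dual iterates by $s^2$ and the classifiers by $s$. Margins, recorded entries and $\Lambda$ are unchanged.

Because $B$ is even, the vector

$$
g:=\sum_{j=1}^B(-1)^j\Big(b_j+\frac{a_j+a'_j}{1-\eta}\Big)+\frac z4
$$

satisfies $f^Tg=1$. It also satisfies $a_j^Tg=a_j'^Tg=b_j^Tg=(-1)^j$, and $\|g\|^2\le6B\le s^2$. Add to $g$ a component in a new orthogonal direction so that $\|g\|=s$, and take $g/s$ as the last vector of an orthonormal basis. In this basis each $sh_i$ has last coordinate $y_i:=h_i^Tg\in\{\pm1\}$, so it has the form $y_i(x_i,1)$. ∎

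## Appendix B. Proof of Proposition 9

We use slowly rotating directions, a classical source of bad examples for cyclic projection methods. All labels are positive. Let $\theta_i:=2\pi i/n$ and $\rho:=n\epsilon/(2\pi)$, and set

$$
h_i:=(\cos\theta_i,\sin\theta_i,1),\qquad r_i:=\frac{1+2\rho\sin\theta_i}n.
$$

Then $w_0=(0,\rho,1)$. Visit the points in the order $1,\dots,n$, and write $u_t:=w_t-(0,0,1)$. Every $r_i$ is interior, so $v_i(w_t)=|h_i^Tu_t|$. An update at point $t$ that does not reach a bound projects $u_{t-1}$ orthogonally onto $h_t^\perp$.

Put $h_0:=h_n$, so that $u_0\perp h_0$. If $u_{t-1}\perp h_{t-1}$ and $\|u_{t-1}\|\le\rho$, then

$$
|h_t^Tu_{t-1}|\le\|h_t-h_{t-1}\|\,\rho\le\epsilon.
$$

The dual step therefore has size at most $\epsilon/2\le1/(2n)$. Since $|nr_t-1|\le1/\pi$, it does not reach a bound, so $u_t\perp h_t$ and $\|u_t\|\le\rho$. By induction the sweep is quiet, and for all $t$,

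$$
\|u_t\|^2\ge\rho^2-\frac{n\epsilon^2}2=\rho^2\Big(1-\frac{2\pi^2}n\Big)\ge\frac{\rho^2}2.
$$

We have $\frac1n\sum_ih_ih_i^T=\operatorname{Diag}(1/2,1/2,1)$. The mean of $v_i(w_t)^2$ over $i$ is thus at least $\rho^2/4$, while each term is at most $2\rho^2$. The fraction of points with $v_i(w_t)>\rho/4=n\epsilon/(8\pi)$ is therefore at least $(1/4-1/16)/2=3/32$. ∎
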